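\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dg}{^{\dagger}}
\newtheorem{result}{Result}

\begin{document}
\title{Hardness of Completing a Triangle to a Normal Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal matrix has as many real parameters as its upper triangle. Oas generated random normal matrices by drawing the triangle and adjusting the other entries until $\Tr[M,M\dg]^2$ fell below $0.2$. It is shown that this completion problem is complete for the complexity class PPA, already for Gaussian integer entries of polynomial size. Reflecting the triangle in the diagonal gives an approximate completion at no cost, and reducing the operator norm of its commutator by a certain absolute constant factor is also PPA-complete. If the eigenvalues must lie in a given disc, the problem becomes NP-hard. These are worst-case bounds. The first survives the addition of standard Gaussian noise to the triangle, but nothing is claimed for Gaussian triangles of mean zero.
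\end{abstract}

\section{Introduction}

Random normal matrices were introduced in connection with the quantum Hall effect \cite{chau}. Oas \cite{oas} computed their correlation functions and argued that their eigenvalues repel cubically. That side of the subject has since been developed much further, and for regular potentials the bulk statistics are known to be those of the Ginibre ensemble \cite{ahm}.

Less is known about the construction in section IV of \cite{oas}, where a normal matrix is built from its entries. The $N^2+N$ real parameters on and above the diagonal are drawn at random and then frozen. The entries below the diagonal are moved by gradient descent until $E=\Tr[M,M\dg]^2$ is less than $0.2$. Oas remarks that more efficient algorithms should exist. He also reports that the search becomes far slower when the eigenvalues are required to stay in a disc. It is natural to ask how far this procedure can be improved.

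The existence of normal completions was taken up by Ikramov \cite{ikramov} and Friedland \cite{friedland}. We credit the existence theorem, and the idea of counting completions modulo two, to that work. When no entry is frozen, Needham and Shonkwiler \cite{ns} showed that the only critical points of $E$ are the normal matrices, so gradient flow always succeeds. We know of no earlier lower bound for the problem with a frozen triangle.

The appropriate complexity class turns out to be Papadimitriou's PPA \cite{papa}. It consists of the search problems that reduce in polynomial time to the following one: given a circuit listing the neighbors of each node in a graph of maximum degree two, and given one leaf, find another leaf. The class contains the computation of approximate Nash equilibria, and integer factoring reduces to it in randomized polynomial time \cite{jerabek}. Its best known natural complete problems come from fair division \cite{fg,dfhm}.

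In this paper it will be shown that reaching Oas's threshold is PPA-complete, even for Gaussian integer entries bounded by a power of $N$. A polynomial time routine that worked for all such triangles would therefore factor integers in randomized polynomial time. The same is true of a routine that returns only the eigenvalues, or that beats the mirror image completion by a certain constant factor. In section II a system of equations for unimodular numbers is built into a triangle. In section III such systems are made to simulate circuits, and the PPA lower bounds are derived in section IV. In section V confinement of the eigenvalues is shown to be NP-hard, and an $8\times8$ triangle is given for which $E$ has a false minimum. Membership in PPA is proved in section VI.

\section{Completions, Phase Equations}

The operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$. Algorithms receive and return Gaussian rational numbers. The following terms will be used.
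\begin{itemize}
\item A {\it triangle} is an upper triangular complex $N\times N$ matrix $T$. A {\it completion} of $T$ is any matrix $M$ whose upper triangular part $\up M$, diagonal included, equals $T$.
\item The {\it commutator} of $M$ is $K=K(M)=MM\dg-M\dg M$, and its {\it error} is $E(M)=\Tr K^2$.
\item The {\it mirror completion} $T^\flat$ has the entries $\overline{T_{ij}}$ at the positions $(j,i)$ with $j>i$.
\end{itemize}

Let $P$ project on the first $k$ coordinates. There is a standard identity (compare \cite{bc}),
\begin{equation}
\Tr PK=\|PM(1-P)\|_F^2-\|(1-P)MP\|_F^2. \label{cut}
\end{equation}
Summing it over $k$ bounds the strictly lower part $M_-$ by the strictly upper part $M_+$,
\begin{equation}
\|M_-\|_F^2\le (N-1)\|M_+\|_F^2+N^2\|K\|. \label{apriori}
\end{equation}

The starting point is the case $N=2$,
\begin{equation}
A=\begin{pmatrix}d&1\\ \ell&0\end{pmatrix},\qquad
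K(A)=\begin{pmatrix}1-|\ell|^2&\bar\ell d-\bar d\\ \ell\bar d-d&|\ell|^2-1\end{pmatrix}. \label{two}
\end{equation}
For $d\ne0$ the normal completion is $\ell=d/\bar d$, as in \cite{oas}. Many such blocks will be coupled so that the effective value of $d$ in each depends on the values of $\ell$ in the others.

A {\it phase system} has unimodular unknowns $\zeta_1,\dots,\zeta_n$, called phases, and complex coefficients $c_p,\beta_{pq}$. The {\it field} and the {\it defect} of phase $p$ are
\begin{equation}
\delta_p=c_p+\sum_q\beta_{pq}\bar\zeta_q,\qquad r_p(\zeta)=\bar\zeta_p\delta_p-\bar\delta_p . \label{phase}
\end{equation}
Thus $|r_p|=|\delta_p|\,|\zeta_p-\delta_p/\bar\delta_p|$ when $\delta_p\neq0$. An {\it $\eta$-solution} has $|r_p|\le\eta$ for every $p$. The system is {\it admissible} if
\begin{equation}
\beta_{pq}\beta_{qp}=0\quad\text{for all }p,q,\qquad\qquad
\sum_q\sgn(q-p)\,\beta_{qp}=0\quad\text{for all }p. \label{adm}
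\end{equation}
The second condition can always be arranged. Number the given phases $2,\dots,n$ and add a {\it balancing phase} $\zeta_1$ that occurs in no field. Give it the coefficients
\[
\beta_{1p}=\sum_{q\ge2}\sgn(q-p)\beta_{qp},\qquad
c_1=\Big\lceil 1+2\sum_p|\beta_{1p}|\Big\rceil-\sum_p\beta_{1p}.
\]
Then $|\delta_1|\ge1$ for all $\zeta$, and $r_1(1,\dots,1)=0$.

Now fix an admissible system. In sections II, IV and V the symbol $O(\cdot)$ hides a fixed polynomial in $n$ and in the largest modulus of a coefficient. The integer $R$ is taken to be a sufficiently large polynomial in the same quantities, and $t=R^{-2}$. For a $2\times2$ matrix put $\Delta(X)=X_{11}-X_{22}$. Whenever $\beta_{pq}\ne0$ let
\[
G_{pq}=(p-q)\begin{pmatrix}1&\bar\beta_{pq}\\0&0\end{pmatrix},\qquad G_{qp}=G_{pq}\dg,
\]
and let all other $G_{pq}$ vanish. Define
\[
h_p=\sum_{q\ne p}\frac{\Delta(G_{pq}G_{pq}\dg)}{p-q}\in\mathbb R,\qquad
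d_p=-R^{-5}h_p+R^{-6}\Big(c_p-\sum_q\bar\beta_{pq}\Big).
\]
The triangle of the system has order $N=2n$ and the $2\times2$ blocks
\begin{equation}
T_{pp}=Rp\,I+\begin{pmatrix}d_p&1\\0&0\end{pmatrix},\qquad T_{pq}=tG_{pq}\quad(p<q). \label{tri}
\end{equation}

Let $M$ be a completion. Write $M_{pp}=Rp\,I+A_p$, where $A_p$ has the form (\ref{two}) with entries $d_p,\ell_p$, and write $M_{pq}=tB_{pq}$ for $p\ne q$. The diagonal blocks of the commutator are
\begin{equation}
K_{pp}=K(A_p)+t^2\sum_{q\ne p}\big(B_{pq}B_{pq}\dg-B_{qp}\dg B_{qp}\big). \label{kpp}
\end{equation}
Suppose that
\begin{equation}
B_{pq}=O(1),\qquad |\ell_p|=1+O(t^2),\qquad K_{pq}=O(t^2)\qquad(p\ne q). \label{hyp}
\end{equation}
This holds for {\it every} completion with $\|K\|\le t^2$. Indeed the first bound follows from (\ref{cut}) at the cuts between blocks, and the second then follows from the $(1,1)$ entry of (\ref{kpp}). Put
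\[
\zeta_p=\frac{\ell_p}{|\ell_p|},\qquad J_p=\begin{pmatrix}0&1\\ \zeta_p&0\end{pmatrix},\qquad
S_p=J_p-J_p\dg=(1-\bar\zeta_p)J_p .
\]
Then $A_p=J_p+O(t^2)$. The matrices $J_pS_p=S_pJ_p=\zeta_p-1$ and $S_p^2=\zeta_p+\bar\zeta_p-2$ are scalars.

Fix $p\ne q$. Let $w=R(p-q)$, $\mathcal LX=J_pX-XJ_q$ and $\mathcal L'X=J_p\dg X-XJ_q\dg$. Block multiplication gives
\begin{equation}
K_{pq}=t\big[(w+\mathcal L)B_{qp}\dg-(w+\mathcal L')B_{pq}\big]+O(t^2). \label{kpq}
\end{equation}
Abbreviate $G=G_{pq}$, $J=J_p$, $S=S_p$, $H=GG\dg$ and $Q=GJ_qG\dg$. If $p<q$ then $B_{pq}=G$, and (\ref{hyp}) and (\ref{kpq}) give
\[
B_{qp}\dg=G-\frac Fw+\frac{\mathcal LF}{w^2}+O(R^{-3}),\qquad F=(\mathcal L-\mathcal L')G=SG-GS_q .
\]
The products needed in (\ref{kpp}) are
\begin{align*}
FG\dg+GF\dg&=[S,H],\\
FF\dg&=-SHS+S(Q-Q\dg)+(Q-Q\dg)S-(\zeta_q+\bar\zeta_q-2)H,\\
(\mathcal LF)G\dg&=(\zeta_p+\zeta_q-2)H-J(Q-Q\dg)-SQ .
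\end{align*}
The second line, the third line and the adjoint of the third add up to $S[S,H]-[J,Q]+[J\dg,Q\dg]$. If $p>q$, then it is $B_{qp}\dg$ that equals $G$. The same calculation now gives $B_{pq}B_{pq}\dg$, with $J_p,J_q$ replaced by their adjoints, and hence with $S$ replaced by $-S$ and $Q$ by $Q\dg$. In both cases,
\begin{equation}
B_{pq}B_{pq}\dg-B_{qp}\dg B_{qp}=\frac{[S,H]}w+\frac{[J,Q]-[J\dg,Q\dg]+\sgn(p-q)\,S[S,H]}{w^2}+O(R^{-3}). \label{exp}
\end{equation}
The displayed terms are traceless, and their $(1,2)$ entries are
\begin{align*}
[S,H]_{12}&=(\bar\zeta_p-1)\Delta(H),\\
\big([J,Q]-[J\dg,Q\dg]\big)_{12}&=\bar\zeta_p\overline{\Delta(Q)}-\Delta(Q),\\
\big(S[S,H]\big)_{12}&=(1-\bar\zeta_p)^2(\zeta_pH_{12}-H_{21}).
\end{align*}

If $\beta_{pq}\ne0$, then $H_{12}=0$ and $\overline{\Delta(Q)}=(p-q)^2(\bar\beta_{pq}+\beta_{pq}\bar\zeta_q)$. If $\beta_{qp}\ne0$, then $Q=0$ and $H_{21}=(p-q)^2\beta_{qp}$. Hence the terms $S[S,H]$ drop out of the $(1,2)$ entry of the sum over $q$, by the second condition in (\ref{adm}). What remains is
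\[
(K_{pp})_{12}=\bar\zeta_pd_p'-\overline{d_p'}+O(R^{-7}),\qquad
d_p'=d_p+R^{-5}h_p+R^{-6}\sum_q(\bar\beta_{pq}+\beta_{pq}\bar\zeta_q)=R^{-6}\delta_p .
\]
Finally $M=M_0+O(t)$, where $M_0=\bigoplus_p(Rp\,I+J_p)$ is normal. Its eigenvalues $Rp\pm\sqrt{\zeta_p}$ are at least $2$ apart, so the Bauer--Fike theorem and continuity locate those of $M$. We have proved the following.

\begin{result}\label{embed}
Let $T$ be the triangle of an admissible phase system. Every completion satisfying (\ref{hyp}), and in particular every completion with $\|K\|\le R^{-4}$, obeys
\[
(K_{pp})_{12}=R^{-6}r_p(\zeta)+O(R^{-7}),\qquad \Tr K_{pp}=O(R^{-7}).
\]
It has exactly one eigenvalue within $O(R^{-2})$ of each of the numbers $Rp\pm\sqrt{\zeta_p}$.
\end{result}

\section{Circuits of Phase Equations}

A {\it signal} is an affine expression in the $\bar\zeta_q$ with Gaussian rational coefficients. A {\it gadget} takes finitely many input signals $\sigma$ and introduces a finite list of new phases. The field of each new phase is a signal formed from the inputs and the earlier new phases. The output is a signal formed from the inputs and all the new phases.

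Call a continuous function $\varphi:\mathbb C^l\to\mathbb C$ {\it realizable} if, for every bounded set of input values and every $\gamma>0$, there are a gadget and an $\eta>0$ with two properties on that set.
\begin{itemize}
\item A new phase has a field of modulus at least $1/2$ whenever the new phases before it have defects of modulus at most $\eta$.
\item The output is within $\gamma$ of $\varphi(\sigma)$ whenever all new phases have defects of modulus at most $\eta$.
\end{itemize}
Affine functions are realizable. So are compositions and locally uniform limits of realizable functions.

Take four new phases with fields $1+i^js\sigma$, $j=0,\dots,3$, where $s>0$ is small and rational. Then $\bar\zeta_j$ is within $2\eta$ of $(1+i^{-j}s\bar\sigma)/(1+i^js\sigma)$. For bounded $\sigma$ the geometric series gives
\begin{equation}
\frac1{4s}\sum_ji^j\bar\zeta_j=\bar\sigma+O\Big(s^2+\frac\eta s\Big),\qquad
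\frac1{4s^2}\sum_j(-1)^j\bar\zeta_j=\sigma^2+O\Big(s^2+\frac\eta{s^2}\Big). \label{conj}
\end{equation}
So conjugation and squaring are realizable, and by polarization so is multiplication. By the Stone--Weierstrass theorem, {\it every continuous function is realizable}. We end every gadget with two conjugations (\ref{conj}). Its output then involves only its last four phases, whose fields involve only the four before them.

Only a fixed finite collection of gadgets will be used, all with inputs bounded by $3$ and with $\gamma=10^{-4}$. One absolute constant $\eta\le10^{-2}$ serves for all of them. For the rest of this section every phase inside a gadget has a defect of modulus at most $\eta$.

Let $\theta:\mathbb C\to[0,1]$ be continuous, with $\theta(z)=0$ for $\re z\le1/3$ and $\theta(z)=1$ for $\re z\ge2/3$. A bit is represented by a signal within $\gamma$ of $0$ or $1$. The gadget for $1-\theta(\sigma)\theta(\sigma')$ is a NAND gate, so any Boolean circuit can be simulated with no accumulation of error. If a circuit computes a complex number of modulus at most $1$, a fixed affine combination of its leading binary digits is a signal within $0.01$ of that number. Every gate output is within $\gamma$ of $[0,1]$, even when the inputs are not valid bits. We may therefore assume that this signal always has modulus at most $2$.

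Next we extract exponentially accurate information from a phase $\zeta$. The method of reading digits from doubled angles is borrowed from Kitaev's phase estimation \cite{kitaev}. Write $\mathrm e(x)=e^{2\pi ix}$. Let $\sigma_0=\bar\zeta$, and for $0\le j<k$ obtain $\sigma_{j+1}$ from $\sigma_j$ by the gadget for $z^2/\max(|z|^2,1/4)$. The moduli of these signals are within $\gamma$ of $1$. Their arguments $2\pi\alpha_j$ satisfy $|\alpha_{j+1}-2\alpha_j|\le\gamma/4$ in $\mathbb R/\mathbb Z$. Start from $\alpha_k$ and halve $k$ times, choosing at stage $j$ the half nearest to $\alpha_j$. By induction this half is within $\gamma/4$ of $\alpha_j$. We arrive at a point $x\in\mathbb R/\mathbb Z$ with
\begin{equation}
|\sigma_j-\mathrm e(2^jx)|\le3\gamma\qquad(0\le j\le k). \label{shadow}
\end{equation}

Call an offset $a\in\{0,1/2\}$ {\it good} if $2^kx\equiv m+a+s\pmod{2^k}$ for an integer $0\le m<2^k$ and some $|s|\le3/8$. Let $b_j$ be the binary digits of $m$, and let $m_j=\sum_{i<j}2^ib_i$. For $0\le j<k$,
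\[
\mathrm e(2^{k-j-1}x)\;\mathrm e\Big(-\frac{m_j+a}{2^{j+1}}\Big)=(-1)^{b_j}\,\mathrm e\Big(\frac s{2^{j+1}}\Big).
\]
The last factor has real part at least $\cos(3\pi/8)>0.38$. From $b_0,\dots,b_{j-1}$ a circuit produces a signal $v_j$ within $0.01$ of the second factor on the left. The gadget for $\theta(\frac12-\sigma_{k-j-1}v_j)$ then produces $b_j$. This decoder is built for both offsets, and it returns the digits of $m$ whenever its offset is good.

A decoder can fail. As in \cite{dgp}, the remedy is to combine several readings. Put $\chi_0(z)=\theta(z+\frac12)$ and $\chi_{1/2}=1-\chi_0$. If $\chi_0(\sigma_k)>0$ then $\re\sigma_k>-1/6$, and if $\chi_{1/2}(\sigma_k)>0$ then $\re\sigma_k<1/6$. By (\ref{shadow}), the offset $a$ is good whenever $\chi_a(\sigma_k)>0$.

Carry this out for three {\it base phases}. This gives signals $\sigma_j^{(p)}$, $p=1,2,3$, and a point $x\in(\mathbb R/\mathbb Z)^3$. Let $g$ be a complex function on this torus with $|g|\le1$ and with Lipschitz constant at most $2^k/100$ in the maximum norm. Suppose that a circuit evaluates $g$ to fixed accuracy on the grid of mesh $2^{-k-1}$. For each $a\in\{0,1/2\}^3$ apply it to the decoded point $2^{-k}(m+a)$. The resulting signal $v_a$ is within $0.02$ of $g(x)$ if all three offsets are good. One more gadget forms the convex combination
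\[
\sum_a v_a\prod_{p=1}^3\chi_{a_p}\big(\sigma_k^{(p)}\big),
\]
in which only such $a$ have nonzero weight. This proves the next statement.

\begin{result}\label{circuit}
For $g$ as above there is a network of gadgets, of size polynomial in $k$ and the circuit, with the following property. For any values of the base phases, if the phases in the gadgets have defects of modulus at most $\eta$, then the output is within $0.03$ of $g(x)$. The point $x$ satisfies (\ref{shadow}) in each coordinate and can be read from the signals to within $2^{-k}$.
\end{result}

\section{Lower Bounds}

We reduce from the problem {\sc 2D-Tucker}, which Aisenberg, Bonet and Buss proved to be PPA-complete \cite{abb}. An instance is an integer $L$, written in binary, and a circuit. The circuit assigns labels $\lambda\in\{\pm1,\pm i\}$ to the points of the regular $L\times L$ grid on $[-1,1]^2$, with $\lambda(-u)=-\lambda(u)$ on the boundary. The task is to find a {\it solution cell}, meaning a grid cell in which two corners have opposite labels. The instance will be placed on a M\"obius band. Nonorientable spaces were used for such reductions in \cite{grigni,deng,fg}.

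Interpolate $\lambda$ bilinearly. Outside the solution cells $2^{-1/2}\le|\lambda|\le1$. We may assume that the origin is in no solution cell, and divide by $\lambda(0)$. Then $\lambda(0)=1$ and $|\lambda|\le\sqrt2$ everywhere, and still $|\lambda|\ge2^{-1/2}$ outside the solution cells. Let $u(x)$ traverse the boundary of the square at constant speed with period $2$, so that $u(x+1)=-u(x)$. Define
\[
\Gamma(x,y)=\begin{cases}\lambda\big((1-y)u(x)\big),&0\le y\le1,\\ -\lambda\big(-(1+y)u(x)\big),&-1\le y\le0,\\ y,&|y|\ge1.\end{cases}
\]
The boundary condition makes $\Gamma$ continuous at $y=0$, and $\Gamma(x+1,-y)=-\Gamma(x,y)$.

Let $\psi$ be the continuous function of period $1$ that equals $16x$ on $[-\frac14,\frac14]$ and is affine on $[\frac14,\frac34]$. For $x\in\mathbb R^3$ put
\[
\omega=\psi(x_2)+i\psi(x_3),\qquad y+iy'=\mathrm e(-x_1/2)\,\omega,\qquad
V=\mathrm e(x_1/2)\big(\re\Gamma(x_1,y)+iy'\big),
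\]
with $y,y'$ real. Under $x_1\to x_1+1$ the quantities $y,y',\Gamma$ change sign and $V$ is unchanged. Also $|V-\omega|=|\re\Gamma-y|<3$.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Set $f_1=\operatorname{clip}\im\Gamma(x_1,y)$. Set $f_2=\operatorname{clip}\re V$ for $|x_2|\le\frac14$ and $f_2=1$ for $\frac14\le x_2\le\frac34$, and extend $f_2$ so that it changes sign under $x_2\to x_2+1$. It is continuous because $\re\omega=\pm4$ at $x_2=\pm\frac14$. Define $f_3$ in the same way from $\im V$ and $x_3$. Each $f_p$ changes sign under $x_p\to x_p+1$ and has period $1$ in the other two variables. Its Lipschitz constant is at most a constant times $L$.

Suppose that $|f_p(x)|\le\frac14$ for $p=1,2,3$. Then no truncation is active, and
\[
|\Gamma(x_1,y)|^2+y'^2=f_1^2+f_2^2+f_3^2<\tfrac12 .
\]
So $|y|<1$, and one of the points $\pm(1-|y|)u(x_1)$ lies in a solution cell. Choose $k$ so that $2^k$ exceeds $L$ by a large constant factor. An approximation to $x$ within $2^{-k}$ then leaves a bounded number of cells to inspect.

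The functions $g_p(x)=i\,\mathrm e(-x_p/2)f_p(x)$ have period $1$ in every variable. Apply Result \ref{circuit} to all three, using the same signals $\sigma_j^{(p)}$, and take the output for $g_p$ as the field of the $p$th base phase. This closes the network into a phase system. In an $\eta$-solution the defect of that base phase is within $0.06+3\gamma$ of
\[
\mathrm e(x_p)g_p(x)-\overline{g_p(x)}=2i\,\mathrm e(x_p/2)f_p(x).
\]
Hence $|f_p(x)|\le\frac14$ for each $p$, and every $\eta$-solution reveals a solution cell.

The two closing conjugations ensure that no two phases occur in each other's fields, and no phase occurs in its own. Each field has a bounded number of terms, with coefficients from a fixed finite set of Gaussian rationals. So the defects are bounded by an absolute constant $C_0$, and they are Lipschitz in the maximum norm with an absolute constant. An $\eta/2$-solution known to a small constant accuracy can therefore be rounded to a rational $\eta$-solution.

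Add the balancing phase and form the triangle (\ref{tri}). By Result \ref{embed}, a solution cell can be computed from any completion with
\begin{equation}
\|K\|\le\tfrac14\eta R^{-6}. \label{target}
\end{equation}
It can also be computed from the eigenvalues of that completion alone, known to within $R^{-2}$, since these determine each $\zeta_p$ to within $O(R^{-2})$.

Compare this with the mirror completion. We have $T^\flat=X+iY$, where $X$ is Hermitian and $Y$ is the diagonal matrix of the $\im T_{jj}$. Thus $K(T^\flat)=-2i[X,Y]$. Its diagonal blocks have norms $2|\im d_p|=R^{-6}|r_p(1,\dots,1)|$, which vanishes for the balancing phase. Its other blocks are $O(R^{-8})$. Therefore
\[
\|K(T^\flat)\|\le(C_0+1)R^{-6},
\]
and an improvement on the mirror by the factor $\kappa=\eta/(4C_0+4)$ implies (\ref{target}).

It remains to change the scale. Let $q_0$ be a common denominator of the finite set of coefficients, and let $\Lambda=q_0^2R^9$. Then $\Lambda T$ has Gaussian integer entries bounded by a fixed power of $N$. Suppose that $E(M')\le1/5$ and $\up M'=\Lambda T+W$ with $\|W\|_F\le10N$. By (\ref{apriori}), $\|M'\|=O(\Lambda R)$. The completion $M=(M'-W)/\Lambda$ of $T$ then has
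\[
\|K(M)\|=O(\Lambda^{-2}+R/\Lambda)=O(R^{-8}),
\]
which again implies (\ref{target}). This gives the main lower bound.

\begin{result}\label{hard}
There are absolute constants $\kappa>0$ and $c$ such that each of the following tasks is PPA-hard for $N\times N$ triangles $T$ with Gaussian integer entries of modulus at most $N^c$.
\begin{enumerate}
\item[(a)] Find a completion with $E\le1/5$.
\item[(b)] Find a completion with $\|K(M)\|\le\kappa\|K(T^\flat)\|$.
\item[(c)] Find, each to within $1$, the eigenvalues of some completion with $E\le1/5$.
\item[(d)] Find a matrix with $E(M)\le1/5$ and $\|\up M-T\|_F\le10N$.
\end{enumerate}
\end{result}

A triangle $W$ of independent standard complex Gaussian entries has $\|W\|_F\le9N$ with probability above $0.98$, by Markov's inequality. This leaves room in (d) for rounding. Suppose that for every $T$ as above, a polynomial time algorithm could complete $T+W$ to error $1/5$ with probability at least $1/2$. Then every problem in PPA would have a randomized polynomial time algorithm. This passage from approximation to noise follows \cite{cdt}.

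\section{Confinement of the Eigenvalues, False Minima}

We now reduce from the satisfiability of a Boolean circuit. For each input bit introduce three phases $\zeta,\zeta',\zeta''$ with the respective fields $\bar\zeta'',\bar\zeta,\bar\zeta'$. Their equations are
\begin{equation}
\zeta'=\zeta^{-2},\qquad \zeta''=(\zeta')^{-2},\qquad \zeta=(\zeta'')^{-2}. \label{cycle}
\end{equation}
There are nine solutions, given by $\zeta^9=1$. They are nondegenerate, since the Jacobian in the angles has determinant $9$. In an $\eta$-solution $|\zeta^9-1|\le7\eta$.

A gadget with input $\bar\zeta$ produces the bit $0$ near $1$ and the bit $1$ near the other ninth roots of unity. Feed these bits to the circuit and let $\sigma$ be its output signal. Add a last phase $\zeta_n$ with field $1+(i-1)\sigma$. In an $\eta$-solution, $\zeta_n$ is within $0.1$ of $1$ if the circuit rejects and within $0.1$ of $-1$ if it accepts. Add the balancing phase and form the triangle $T$. By Result \ref{embed}, a completion satisfying (\ref{target}) has spectral radius
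\begin{equation}
\text{at least }Rn+\tfrac34\ \text{ on rejection},\qquad \text{at most }Rn+\tfrac14\ \text{ on acceptance}. \label{radius}
\end{equation}

It must be shown that every assignment of the input bits comes from an exactly normal completion. Fix an assignment. Replace each $c_p$ by $c_p+e_p$, where $|e_p|\le\eta_1$ and $\eta_1\le\eta/2$ is a small absolute constant. The perturbed system has an exact solution $\zeta(e)$ that is continuous in $e$ and encodes the assignment. For the cycles (\ref{cycle}) this is the implicit function theorem. The other phases are defined successively, with the balancing phase last, by
\[
\zeta_p=(\delta_p+e_p)\big/\,\overline{(\delta_p+e_p)}.
\]
At each step the unperturbed defects so far have modulus at most $2\eta_1\le\eta$. Hence $|\delta_p|\ge1/2$, and the formula is continuous.

Put $\ell_p=\zeta_p(e)(1+t^2\nu_p)^{1/2}$ with $\nu_p\in[-1,1]$. For $p<q$ the equation $K_{pq}=0$ has the form
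\[
B_{qp}\dg=G_{pq}+\frac{\Theta_{pq}}{R(p-q)}.
\]
Here $\Theta_{pq}$ is a polynomial in the lower blocks and their conjugates. On the set where all $\|B_{qp}\dg-G_{pq}\|\le1$, it is $O(1)$ together with its first derivatives. The contraction principle gives a solution that is continuous in $(e,\nu)$, with $B_{qp}\dg=G_{pq}+O(1/R)$.

The resulting completion of $T$ satisfies (\ref{hyp}), and its commutator is block diagonal. By (\ref{kpp}) and Result \ref{embed}, both
\[
\nu_p'=\nu_p+\frac{\Delta(K_{pp})}{2t^2}\qquad\text{and}\qquad
e_p'=\frac{\zeta_p}2\Big(R^6(K_{pp})_{12}-r_p(\zeta)\Big)
\]
are $O(1/R)$. Brouwer's theorem provides a fixed point of $(e,\nu)\mapsto(e',\nu')$. There $\Delta(K_{pp})=0$. The perturbed equation says that $r_p(\zeta)=\bar e_p-\bar\zeta_pe_p$, so
\[
R^6(K_{pp})_{12}=\bar e_p+\bar\zeta_pe_p,\qquad (K_{pp})_{21}=\zeta_p(K_{pp})_{12}.
\]
Thus $K_{pp}$ is a linear combination of $I$ and $J_p$. Consequently $K=\sum_j\mu_j\Pi_j^0$, where the $\Pi_j^0$ are the rank one spectral projections of $M_0$. The spectral projections of $M$ are $\Pi_j=\Pi_j^0+O(t)$. They commute with $M$, so
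\[
0=\Tr\big(M\dg[\Pi_j,M]\big)=\Tr K\Pi_j=\mu_j+O(t)\max_l|\mu_l|.
\]
This forces $K=0$, as required. Multiplying $T$ by $\Lambda$ and using (\ref{radius}), we obtain the second lower bound.

\begin{result}\label{np}
Given a number $\varrho$ and a triangle with Gaussian integer entries bounded by a fixed power of $N$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Some exactly normal completion has all its eigenvalues in $|z|\le\varrho$.
\item[(b)] Every completion with $E\le1/5$ has an eigenvalue with $|z|>\varrho+1$.
\end{enumerate}
\end{result}

The same estimates give an example that needs no complexity assumption. For any admissible system let $\Phi(\zeta)=\sum_p|r_p(\zeta)|^2$. By Result \ref{embed}, every completion with $\|K\|\le R^{-4}$ has
\begin{equation}
E\ge2R^{-12}\big(\Phi(\zeta)-O(1/R)\big). \label{energy}
\end{equation}
Conversely, fix $\zeta$ and apply the fixed point argument to $\nu$ alone. This gives a completion with block diagonal commutator, $\Delta(K_{pp})=0$ and $\Tr K_{pp}=O(R^{-7})$. Its error is $2R^{-12}(\Phi(\zeta)+O(1/R))$.

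Take the fields $\delta_2=2+\bar\zeta_4$, $\delta_3=\mu\bar\zeta_2$ and $\delta_4=\mu\bar\zeta_3$ with $\mu>0$, together with the balancing phase. Write $\zeta_2=e^{2i\phi}$, and let $\Omega$ be the part of the torus where $5\pi/18\le\phi\le\pi/2$. When $r_3=r_4=0$,
\[
|r_2|=2\,|2\sin\phi+\sin9\phi|.
\]
This is positive throughout the interval, exceeds $4$ at both ends, and is less than $2$ at $\phi=7\pi/18$. The defect $r_1$ can always be made zero. So for a large fixed $\mu$ we have $0<\min_\Omega\Phi<4$ and $\min_{\partial\Omega}\Phi>16$.

The completions with $\|K\|\le R^{-4}$ and $\zeta\in\Omega$ form a compact set. For large $R$, (\ref{energy}) and its converse show that the minimum of $E$ on this set is positive and is attained in its interior. So the theorem of \cite{ns} on critical points fails once the triangle is frozen.

\begin{result}\label{trap}
There is an $8\times8$ triangle on whose completions $E$ has a local minimum with $E>0$.
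\end{result}

\section{Upper Bound}

Let a Gaussian rational triangle $T$ and a rational $\varepsilon>0$ be given in binary. We use a simplicial homotopy in the manner of Eaves \cite{eaves}, taken modulo a finite group. In this section $O(\cdot)$ hides a factor whose logarithm is polynomial in the length of the input.

Let $T_0=\operatorname{diag}(1,\dots,N)$ and $T_\tau=(1-\tau)T_0+\tau T$. The unknown is $X=(U,Z)$, where $U$ is any complex matrix and $Z=\operatorname{diag}(z_j)$. It has $D=2N^2+2N$ real coordinates. With $\mathbf 1$ the row vector of ones, put
\[
F(X,\tau)=\big(U\dg U-I,\ \ \im(\mathbf 1U),\ \ \up(UZU\dg)-T_\tau\big).
\]
This also has $D$ real coordinates. The group $\mathcal G$ of signed permutation matrices acts by $(U,Z)\mapsto(Ug^{-1},gZg^{-1})$. It acts linearly on the values, and $F$ is equivariant.

Suppose that $\|F(X,\tau)\|_F\le\delta\le1/(10N)$. The unitary polar factor $\tilde U$ of $U$ is within $\delta$ of $U$. The normal matrix $\tilde M=\tilde UZ\tilde U\dg$ is therefore within $3\delta\|Z\|_F$ of $UZU\dg$. By (\ref{apriori}),
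\[
\|Z\|_F=\|\tilde M\|_F\le\sqrt N\big(\|T_\tau\|_F+\delta+3\delta\|Z\|_F\big),
\]
and hence $\|Z\|_F\le2\sqrt N(\|T_\tau\|_F+1)$. All such $X$ lie well inside a known cube $\mathcal C$, centered at the origin, with integer half-width $O(1)$.

Let $\tau=0$ and let $\delta$ be small. Then (\ref{apriori}) gives $\tilde M=T_0+O(\delta)$, so $(l-z_j)\tilde U_{lj}=O(\delta)$ for all $l,j$. For each $j$ at most one integer $l$ has $|l-z_j|<1/2$. Each column of $\tilde U$ thus has one nearly unimodular entry, in a row $l$ with $z_j=l+O(\delta)$, and its other entries are $O(\delta)$. These rows are distinct by orthogonality. The second component of $F$ makes the large entries $\pm1+O(\delta)$. With $X_0=(I,T_0)$ we conclude that
\begin{equation}
\operatorname{dist}(X,\mathcal GX_0)=O(\delta). \label{start}
\end{equation}
Letting $X\to X_0$ shows also that the derivative $\partial_XF(X_0,0)$ has an inverse of norm $O(1)$.

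Choose a sufficiently small power of two $h$, with polynomially many bits. Triangulate $\mathcal C\times[0,1]$ by the barycentric subdivision of the cubical grid of mesh $h$. Color each vertex by the dimension of the grid face of which it is the center. The vertices of a simplex have distinct colors, and $\mathcal G$ preserves the triangulation and the colors.

Choose a $D$-simplex $\Sigma_0$ in $\tau=0$ with vertex $X_0$, and let $y_0=O(h)$ be the average of $F$ over its vertices. Put $\hat F(v)=F(v)-y_0$ at the vertices in $\tau=0$ within $\sqrt h$ of $X_0$, and extend this equivariantly. Put $\hat F(v)=F(v)$ at all other vertices, and interpolate linearly. Then $\hat F=F+O(h)$. So $\hat F$ has no zero on $\partial\mathcal C\times[0,1]$, and by (\ref{start}) its zeros in $\tau=0$ lie within $O(h)$ of $\mathcal GX_0$.

Consider the ball in $\tau=0$ of radius $\sqrt h/2$ about $X_0$. There the partial derivatives of $\hat F$ are difference quotients of $F$, so its derivative on each simplex is $\partial_XF(X_0,0)+O(\sqrt h)$. Hence $\hat F$ is injective on this ball. Its zeros in $\tau=0$ are therefore exactly the barycenters of the simplices $g\Sigma_0$.

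Every simplex that contains a zero has $U$ invertible at all its vertices, and only such vertices are considered from now on. The group acts freely on them. Fixing the signs of the columns of $U$ and sorting the columns writes each such vertex, in polynomial time, as $v=g_v\hat v$ with $\hat v$ a canonical representative.

To remove degeneracy we perturb symbolically, as in \cite{em}. Let $\epsilon_0,\dots,\epsilon_{D+1}$ be positive infinitesimals, each smaller than every power of the one before. At a vertex of color $a$, add $g_v(\epsilon_a,\epsilon_a^2,\dots,\epsilon_a^D)$ to $\hat F(v)$. This preserves equivariance.

Expand the determinant of $D$ perturbed values of distinct colors by multilinearity. Each vertex contributes either $\hat F(v)$ or one vector of a basis, and different choices give different monomials. The leading term is found by going through the vertices in decreasing order of color, taking each time the vector with the lowest power that is independent of those already taken. Such a vector always exists. So the determinant is nonzero, and its sign is computable in polynomial time.

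Call a $D$-simplex a {\it door} if the convex hull of its perturbed values contains $0$. By Cramer's rule this is decided by the signs just computed. Since any $D$ values on a simplex are independent, a $(D+1)$-simplex has either no door or exactly two. Every door contains a zero of $\hat F$. Thus the doors on the boundary are the $g\Sigma_0$, whose zeros are interior and nondegenerate, and doors in $\tau=1$.

Form a graph whose nodes are the $\mathcal G$-orbits of pairs consisting of a $(D+1)$-simplex and one of its doors. An orbit is named by moving the vertex of color $0$ to its canonical representative. One neighbor of a node is obtained by changing the door. If the door is not on the boundary, a second is obtained by changing the simplex. These nodes are all distinct, because two doors of a simplex have different sets of colors and no nontrivial group element fixes a door.

The graph has maximum degree two, and its neighbors are computable in polynomial time. It has one known leaf in $\tau=0$. Any other leaf supplies a rational vertex with $F(X,1)=O(h)$. There $UZU\dg$ is within $O(h)$ of a normal matrix, and its upper part is within $O(h)$ of $T$. Overwriting the upper part by $T$ gives a completion with $E=O(h^2)\le\varepsilon$.

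For task (b) of Result \ref{hard}, return $T^\flat$ if it is normal, and otherwise take $\varepsilon=\kappa^2E(T^\flat)/N$. The upper and lower bounds therefore meet.

\begin{result}\label{member}
Finding a completion with $E\le\varepsilon$ is in PPA, for Gaussian rational triangles and rational $\varepsilon>0$ given in binary. This problem and the tasks (a) and (b) of Result \ref{hard} are PPA-complete.
\end{result}

\section{Conclusion}

It has been shown that the completion step in \cite{oas} cannot be made to run in polynomial time on all triangles unless all of PPA can. The limit is close to what is available for free. The mirror completion attains $\|K(T^\flat)\|$, while attaining $\kappa\|K(T^\flat)\|$ is as hard as attaining exponentially small error. No attempt was made to optimize $\kappa$. The slowdown that Oas observed on confining the eigenvalues has a worst-case counterpart in Result \ref{np}. The results are collected in table \ref{table}.

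The bounds concern the description of a normal matrix by its entries. They do not affect the unitarily invariant Gaussian ensemble, which can be sampled by conjugating a diagonal matrix of Ginibre eigenvalues by a Haar unitary. Nor do they settle the average case. Result \ref{hard}(d) covers independent Gaussian entries of unit variance with worst-case means of polynomial size. Whether a Gaussian triangle of mean zero can be completed in polynomial time is left open.

\begin{table}[h]
\centering
\caption{Worst-case complexity of completing a triangle $T$. The lower bounds hold for Gaussian integer entries bounded by a fixed power of $N$.}
\label{table}
\medskip
\begin{tabular}{lll}
\hline
Task & Complexity & Result\\ \hline
Completion with $\|K\|\le\|K(T^\flat)\|$ & immediate & \\
Completion with $\|K\|\le\kappa\|K(T^\flat)\|$ & PPA-complete & \ref{hard}, \ref{member}\\
Completion with $E\le1/5$ & PPA-complete & \ref{hard}, \ref{member}\\
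Completion with $E\le\varepsilon$, $\varepsilon$ in binary & PPA-complete & \ref{hard}, \ref{member}\\
Eigenvalues of a normal completion, to within $1$ & PPA-hard & \ref{hard}\\
Existence of a normal completion with spectrum in a given disc & NP-hard & \ref{np}\\ \hline
\end{tabular}
\end{table}

\end{document}
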